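# The price of extinction for stochastic competitive spreading processes on bilayer networks with weak contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resource allocation for the exact $SI_1SI_2S$ Markov chain on $n$ nodes, in which an unwanted process and a competitor spread over different layers. Watkins, Nowzari, Preciado and Pappas gave a geometric program whose value $\mathfrak C^\star$ is the least cost of making extinction locally stable in the mean-field model. We show that $\mathfrak C^\star$ is a sharp budget threshold for the chain itself. We assume that the unwanted process has symmetric rates, that per-node rates are bounded and costs are regular, that the competitor is endemic throughout its layer, and that every edge rate is at most a small number $\eta$. The topology is otherwise arbitrary.

With budget $\mathfrak C^\star-\epsilon n$, a random outbreak of any fixed positive density survives for time $e^{c/\eta}$ under every allocation. With budget $\mathfrak C^\star+\epsilon n$ and $\eta\log n\le c$, an explicit allocation eliminates locally small outbreaks in time $O(\log n)$, provided the competitor starts near every node of its layer. If both layers are symmetric and the healing rates are fixed and proportional, the outbreak may have any size. If the competitor is also seeded at any fixed positive rate, every initial state is allowed and $\eta$ need not shrink with $n$. Finally, we show that the mean-field outcome can be reversed when $\eta\log n$ is a large constant, and that with designable healing rates the price of eliminating large outbreaks is NP-hard to approximate.

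## I. Introduction

Interventions against diseases, rumors and malware on networks are usually designed on a mean-field model, because the underlying Markov chain has exponentially many states. For a single $SIS$ process this is safe: the linearized mean-field equations bound the true infection probabilities from above. The bound is lost once a design relies on a second process to occupy the nodes that the first one needs.

This paper asks whether the savings promised by competition are real. We compare the optimal mean-field cost with the budget needed to eliminate the unwanted process quickly in the stochastic model. A firm countering negative word of mouth, for example, needs to know whether the computed budget suffices, whether less would do, and whether the answer changes once the rumor is widespread.

*Literature review.* The $SI_1SI_2S$ model was developed in [2], [3]. Watkins et al. [1] extended it to heterogeneous rates and characterized local stability of the mean-field equilibrium at which a chosen process is extinct. Building on [4], they minimized the cost of enforcing this condition by geometric programming. They named the relation to the stochastic process as their main open question. Later mean-field work established generic convergence and the possibility of bistability [6]–[8], so local stability need not give extinction even in the differential equations.

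For one process, a spectral condition gives logarithmic extinction time on every graph [5]. For competing processes, exact results concern special networks, such as the complete graph [10] and lattices [11], [12], or related models on scale-free and pseudorandom graphs [13], [14]. On general networks there are moment bounds [9] and mean-field error estimates that grow exponentially with the time horizon [15], [16]. Neither gives a sharp extinction threshold. We know of no earlier result identifying the cost of extinction for the exact chain on general bilayer topologies.

*Statement of contributions.* We work under the assumptions of Section II, which include an undirected layer for the unwanted process, and we take all edge rates to be small. Our main result is that the value of the program in [1] separates fast extinction from long survival, up to $\epsilon n$ (Theorems 2 and 3). Extinction needs an effective degree of order $\log n$ and an initially present competitor. It covers small outbreaks in general, and all outbreaks when both layers are undirected with fixed proportional healing rates. In the latter case, seeding the competitor makes a large constant degree sufficient.

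We then show that two of these restrictions cannot be dropped. At a small multiple of $\log n$, the mean-field winner can die out while the loser survives exponentially long (Theorem 4). With designable healing rates, no polynomial-time program approximates the price for large outbreaks unless P = NP (Theorem 5).

### A. Notation and Mathematical Review

*Vectors and matrices.* Inequalities and positive parts are entrywise, $|x|=\sum_i|x_i|$, and $\preceq$ is the semidefinite order. If $M$ has nonnegative off-diagonal entries and $Mu\le\mu u$ for some $u>0$, then its eigenvalues have real part at most $\mu$. An order-preserving map $\Phi$ of a box into itself has a largest fixed point, which dominates every $p$ with $p\le\Phi(p)$. Derivatives of maxima and minima are taken from the right.

*Constants.* A *constant* may depend on the parameter $K$ below and on other quantities already fixed, such as $\epsilon$. It never depends on $n$, $\eta$, the network or the initial state. The positive constants $c$ and $C$ may change from line to line.

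*Concentration.* We use two standard inequalities.

**Proposition 1 ([18], [19]).**

(a) A martingale with jumps at most $b$ in absolute value and predictable quadratic variation at most $w$ moves by $r$ or more with probability at most $2e^{-r^2/(2w+2br)}$.

(b) Suppose a function of independent variables changes by at most $d_k$ when the $k$th is altered, and put $w=\sum_kd_k^2$. Its variance is at most $w$, and it deviates from its mean by $r$ or more with probability at most $2e^{-2r^2/w}$.

## II. Model and Problem Statement

Each of $n\ge2$ nodes is in one of the compartments $I^{\mathcal A}$, $S$, $I^{\mathcal B}$, with indicators $X_i$, $S_i$, $Y_i$. We write $\xi$ for the full state. The unwanted process is $\mathcal A$, and $\tau$ is its extinction time.

A susceptible node $i$ enters $I^{\mathcal A}$ at rate $(AX)_i$ and $I^{\mathcal B}$ at rate $\sigma_i+(BY)_i$. We call these the two *pressures* on $i$. The matrices $A=(a_{ij})$ and $B=(b_{ij})$ are nonnegative with zero diagonal. Node $i$ heals from $I^{\mathcal A}$ at rate $\delta_i$ and from $I^{\mathcal B}$ at rate $\gamma_i$. The competitor is confined to a node set $V^B$, outside which $B$, $\sigma$ and $Y$ vanish. The *seeding* rates $\sigma_i\ge0$ model spontaneous adoption, and $\sigma=0$ is the model of [1].

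We realize the chain with independent Poisson clocks for contacts, healing and seeding. Each clock ring preserves the nodewise order $I^{\mathcal B}<S<I^{\mathcal A}$ between two copies of the chain. We refer to this as *monotonicity*.

With $s=1-x-y$, the mean-field equations are
$$\dot x_i=s_i(Ax)_i-\delta_ix_i,\qquad \dot y_i=s_i(\sigma_i+(By)_i)-\gamma_iy_i.\tag{1}$$
We always start them at $(X(0),Y(0))$. Let $\bar y$ be the largest equilibrium with $x=0$, and put $z=1-\bar y$ and $Z=\operatorname{diag}(z)$. Thus
$$z_i\bar q_i=\gamma_i\bar y_i,\qquad \bar q_i:=\sigma_i+(B\bar y)_i.\tag{2}$$

The uncontrolled rates of $\mathcal A$ form a symmetric matrix $\bar A$. An *allocation* $(A,\delta)$ chooses one rate $a_e\in(0,\bar a_e]$ for each undirected edge $e$ of $\bar A$. It also chooses each $\delta_i$ from a given interval, which may be a single point. The program of [1], with these box and symmetry constraints, has value
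$$\mathfrak C^\star=\inf\Big\{\sum_ef_e(a_e)+\sum_ig_i(\delta_i)\ :\ ZA-\operatorname{diag}(\delta)\text{ is Hurwitz}\Big\}.\tag{3}$$

Fix $K\ge2$. We assume (A1) and (A2) throughout, and (A3) in Section IV.

* **(A1) Bounded rates.** The $\sigma_i$ and the row and column sums of $\bar A$ and $B$ are at most $K$. All healing rates lie in $[1/K,K]$.
* **(A2) Endemic competitor.** $\bar q_i\ge2/K$ for all $i\in V^B$.
* **(A3) Regular costs.** Each $f_e\ge0$ is nonincreasing, with $f_e(\theta a)\le\theta^{-K}f_e(a)$ for $\theta\in(0,1]$. Also $\sum_{e\ni i}f_e(\bar a_e)\le K$ and $0\le g_i\le K$.

Decreasing posynomials with exponents at least $-K$ meet the growth condition in (A3). From (2),
$$z_i\ge \frac1{3K^2}\ \text{ for all } i,\qquad \bar y_i\ge \frac1{K^2}\ \text{ for } i\in V^B.\tag{4}$$

Let $\eta$ be the largest entry of $\bar A$ and $B$, so that $1/\eta$ is an effective degree. Call an instance *matched* if $B$ is symmetric and $\delta$ is fixed at a scalar multiple of $\gamma$. This includes the homogeneous undirected model of [3].

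Without seeding, an absent competitor cannot help. We therefore consider initial states in
$$\Omega_\kappa=\{\xi:\ \sigma_i+(BY)_i\ge1/K\ \text{for } i\in V^B,\quad (\bar AX)_i\le\kappa\ \text{for all }i\}.$$
Small $\kappa$ means that the outbreak is small in every neighborhood, although it may contain order $n$ nodes. For $\kappa=K$ the second condition is vacuous.

We pursue three questions about the exact chain:

(a) Extinction: when does a mean-field design eliminate $\mathcal A$ quickly?

(b) Optimal Extinction: does a budget slightly above $\mathfrak C^\star$ suffice?

(c) Insufficient Budget: can any allocation succeed slightly below $\mathfrak C^\star$?

## III. Extinction Conditions

**Problem 1 (Extinction).** Find conditions on an allocation under which $\tau=O(\log n)$ with high probability.

We use two conditions. For a constant $\Gamma\ge2$, a *certificate* is a vector $v\in[1,\Gamma]^n$ with
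$$z_i(Av)_i\le(1-1/\Gamma)\,\delta_iv_i\quad\text{for all } i.\tag{5}$$
An allocation *settles on* $\Omega_\kappa$ if for each $\rho>0$ there is a constant time after which $x\le\rho$ and $y\ge\bar y-\rho$, from every initial state in $\Omega_\kappa$.

Put $\rho_0=1/(6K^2\Gamma)$. If $y_i\ge\bar y_i-\rho_0$, then $1-y_i\le(1+\frac1{2\Gamma})z_i$ by (4), and (5) gives
$$(1-y_i)(Av)_i\le\big(1-\tfrac1{2\Gamma}\big)\delta_iv_i.\tag{6}$$
While (6) holds at every node, $\max_ix_i/v_i$ decays exponentially at rate at least $1/(2K\Gamma)$.

**Lemma 1 (Competitor Bounds).** Solutions of (1) have the following properties.

(a) For each $\rho>0$, $y\le\bar y+\rho$ after a constant time, from any initial state.

(b) From any state in $\Omega_K$, $y_i(t)\ge ce^{-Kt}$ for $t\ge1$ and $i\in V^B$.

(c) Let $m=\min_{i\in V^B}y_i/\bar y_i$. If $x\le\rho/(2K^2)$ and $m\le1-\rho$, then $\dot m\ge\rho m/K$.

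Consequently, an allocation settles on $\Omega_\kappa$ if $x(t)\le Ce^{-ct}$ from all states in $\Omega_\kappa$.

*Proof.* Let $m'=\max_{V^B}y_i/\bar y_i\le K^2$. If $m'\ge1$, then at a maximizing node
$$\dot y_i\le(1-m'\bar y_i)m'\bar q_i-m'z_i\bar q_i=-m'(m'-1)\bar q_i\bar y_i.$$
So $\dot m'\le-(2/K)(m'-1)$, which gives (a). In the same way, at a minimizing node with $m\le1$,
$$\dot y_i\ge m\bar q_i\big((1-m)\bar y_i-x_i\big),$$
which gives (c) by (4) and (A2).

For (b), note that $\dot y\ge-Ky$, so the $\mathcal B$-pressure on $i$ is at least $e^{-K}/K$ during $[0,1]$. The triple $(x_i,s_i,y_i)$ is the law of a three-state chain. Its exit rates are at most $3K$, and its rates $I^{\mathcal A}\to S\to I^{\mathcal B}$ are at least $c$. Hence $y_i(1)\ge c$, and (b) follows. The last claim combines (b) and (c). ∎

**Lemma 2 (Small Outbreaks).** An allocation with a certificate settles on $\Omega_\kappa$ for some constant $\kappa>0$.

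*Proof.* Put $\rho_1=\rho_0/(2K^2\Gamma)$. By (6) and Lemma 1(c), the region $\{x\le\rho_1v,\ m\ge1-\rho_0\}$ is forward invariant, and $x$ decays exponentially in it. It suffices to reach this region in constant time.

Since $x(t)\le e^{t\bar A}X(0)$, we have $Ax(t)\le\kappa e^{Kt}$, and so $x_i(t)\le e^{-t/K}+\kappa te^{Kt}$. Choose $t_1\ge1$ with $e^{-t_1/K}\le\rho_1/2$. By Lemma 1(b,c), there is a constant $t_2$ such that $x\le\rho_1$ on $[t_1,t_2]$ forces $m(t_2)\ge1-\rho_0$. Now choose $\kappa$ with $\kappa t_2e^{Kt_2}\le\rho_1/2$. ∎

We next pass to the chain. For a function $\varphi$ of the state, let $\partial_k\varphi$ be the largest change caused by altering node $k$. Call $\varphi$ *diffuse* if $\max_k\partial_k\varphi\le C\eta$ and $\sum_k\partial_k\varphi\le C$. Pressures are diffuse.

**Lemma 3 (Finite-Horizon Estimates).** Fix a constant $T$ and a deterministic initial state, and let $t\le T$.

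(a) For diffuse $\varphi$, the variable $\varphi(\xi_t)$ has variance at most $C\eta$. It deviates from its mean by $r\in(0,1]$ or more with probability at most $2e^{-cr^2/\eta}$.

(b) $|\mathbb EX_i(t)-x_i(t)|+|\mathbb EY_i(t)-y_i(t)|\le C\sqrt\eta$ for all $i$.

(c) For nonnegative diffuse $\varphi_1,\dots,\varphi_n$,
$$\mathbb E\sum_jX_j(t)\varphi_j(\xi_t)\le C|X(0)|\Big(\eta+\max_j\mathbb E\varphi_j(\xi_t)\Big).$$

*Proof.* This is given in the Appendix. ∎

Estimates like (a) and (b) are known [15], [16]. Part (c) makes the error proportional to the size of the outbreak, which lets us follow it down to the last infected node.

**Theorem 1 (Exact Extinction).** Suppose an allocation has a certificate and settles on $\Omega_\kappa$ for a constant $\kappa>0$.

(i) If $\eta\log n\le c$, then $\mathbb P(\tau>C\log n)\le1/n$ from every state in $\Omega_\kappa$.

(ii) If $\Omega_\kappa$ is the whole state space and $\eta\le c$, then $\mathbb E|X(t)|\le Ce^{-ct}|X(0)|$ for all $t\ge0$.

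*Proof.* Start in $\Omega_\kappa$, and put $\ell_i=v_i/z_i\in[1,3K^2\Gamma]$. The generator $\mathcal L$ satisfies
$$\mathcal L(\ell^\top X)=\sum_jX_j(W_j-\delta_j\ell_j),\qquad W_j=\sum_i\ell_ia_{ij}S_i.$$
After a constant time $t_1$ we have $s_i\le(1+\frac1{2\Gamma})z_i$. Symmetry of $A$ and (5) then give $\sum_i\ell_ia_{ij}s_i\le(1-\frac1{2\Gamma})\delta_j\ell_j$.

Let $\varphi_j=(W_j-(1-\frac1{2\Gamma})\delta_j\ell_j)_+$. Lemma 3(a,b) gives $\mathbb E\varphi_j(\xi_t)\le C_T\sqrt\eta$ on $[t_1,T]$. On this interval, Lemma 3(c) therefore yields
$$\frac d{dt}\mathbb E\,\ell^\top X\le-\frac{\mathbb E\,\ell^\top X}{2K\Gamma}+C_T\sqrt\eta\,|X(0)|.$$
We always have $\mathbb E|X(t)|\le e^{Kt}|X(0)|$. Taking first $T$ large and then $\eta$ small, we obtain
$$\mathbb E|X(T)|\le e^{-1}|X(0)|.\tag{7}$$
Iterating (7) proves (ii).

We may also take $T$ so large that $\bar Ax(T)\le\kappa/2$, and $\sigma+By(T)\ge3/(2K)$ on $V^B$. Lemma 3(a,b) then gives $\mathbb P(\xi_T\notin\Omega_\kappa)\le4ne^{-c_1/\eta}$ for a constant $c_1>0$. By the Markov property,
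$$\mathbb P(\tau>kT)\le ne^{-k}+4kne^{-c_1/\eta}.$$
Taking $k=\lceil3\log n\rceil$ proves (i). ∎

## IV. Optimal Resource Allocations

**Problem 2 (Optimal Extinction).** Achieve fast extinction in the exact chain at a cost close to $\mathfrak C^\star$.

A solution of (3) need not have a certificate with constant $\Gamma$. We repair it with two operations, whose costs are bounded by (A3).

* *Scaling* $A$ by $\theta\le1$ multiplies the cost by at most $\theta^{-K}$.
* *Trimming* a node set $H$ to level $\theta$ replaces $a_e$ by $\min(a_e,\theta\bar a_e)$ on edges meeting $H$. This adds at most $K\theta^{-K}|H|$ to the cost.

The rates $\bar A/(2K^2)$ are feasible in (3), so $\mathfrak C^\star\le Cn$.

**Lemma 4 (Cheap Certificates).** For each $\epsilon>0$ there is a constant $\Gamma$ such that some allocation of cost at most $\mathfrak C^\star+\epsilon n/2$ has a certificate.

*Proof.* Let $D=\operatorname{diag}(\delta_i/z_i)$, so that feasibility in (3) means $A\prec D$. Slightly scaling a nearly optimal allocation gives $A\preceq(1-c)D$ at cost at most $\mathfrak C^\star+\epsilon n/4$. Then
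$$u=(D-A)^{-1}D\mathbf 1=\sum_{k\ge0}(D^{-1}A)^k\mathbf 1$$
satisfies $u\ge1$, $Au=D(u-\mathbf 1)$ and $\|u\|_2^2\le Cn$.

The set $H=\{i:u_i>\Gamma\}$ has at most $Cn/\Gamma^2$ nodes. Trim it to level $1/(2K^2)$, which costs at most $\epsilon n/4$ for large $\Gamma$. Put $v=\min(u,\Gamma)$. Off $H$ we have $(Av)_i\le D_{ii}(v_i-1)$, and on $H$ we have $(Av)_i\le\Gamma/(2K)\le\delta_iv_i/2$. Both bounds imply (5). ∎

For large outbreaks, we show that the competitor recovers at most nodes within a time independent of the network. The cubic cancellation at the end of the proof follows an idea of He and Ni [17] for competition–diffusion equations. Here it is made quantitative and applied to bounds on whole trajectories.

**Lemma 5 (Recovery at Most Nodes).** Suppose the instance is matched and $(A,\delta)$ has a certificate. For each $\theta\in(0,1)$ there are a constant $t_\theta$ and a vector $\hat y\le\bar y$ with
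$$\sum_i(\bar y_i-\hat y_i)^3\le C\theta n,$$
where $C$ does not depend on $\theta$, such that $y(t)\ge\hat y$ for $t\ge t_\theta$. This holds from every state in $\Omega_K$, and with the same $\hat y$ and $t_\theta$ if entries of $A$ are reduced.

*Proof.* **Step 1: alternating equilibria.** Put $y^0=0$. For $k\ge1$, let $x^k\in[0,1-y^{k-1}]$ and then $y^k\in[0,1-x^k]$ be the largest solutions of
$$(1-x_i^k-y_i^{k-1})\big(\theta+(Ax^k)_i\big)=\delta_ix_i^k,\tag{8}$$
$$(1-x_i^k-y_i^k)\big(\sigma_i+(By^k)_i\big)=(1+\theta)\gamma_iy_i^k.\tag{9}$$
Solving for $x_i^k$ or $y_i^k$ turns each system into a fixed-point problem for an order-preserving map. That map decreases as the opposing vector increases. Hence $y^k$ increases with $k$, and $y^k\le\bar y$. By (4) and (A1), the first factors in (8) and (9) are at least a constant $c$ independent of $\theta$. In particular, $x^k\ge c\theta$.

**Step 2: these vectors bound the trajectory.** Suppose $y\ge y^{k-1}$ after a constant time. If $\lambda=\max_ix_i/x_i^k\ge1$, then (8) gives $\dot x_i\le-c\theta\lambda$ at a maximizing node, even when $A$ is reduced. So $x\le x^k$ after a further constant time.

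Next let $\lambda$ be the minimum of $y_i/y_i^k$ over nodes with $y_i^k>0$. If $\lambda\le1$, then (9) gives $\dot y_i\ge\theta\gamma_i\lambda y_i^k$ at a minimizing node. With Lemma 1(b), this shows that $y\ge y^k$ after a further constant time.

Since $\sum_k|y^k-y^{k-1}|\le n$, some $k\le\lceil1/\theta\rceil$ has $|y^k-y^{k-1}|\le\theta n$. Fix this $k$ and write
$$\hat x=x^k,\quad\hat y=y^k,\quad\hat s=1-\hat x-\hat y,\quad w=\bar y-\hat y,$$
$$h_i=\frac{\gamma_i}{\hat s_i}-\frac{\gamma_i}{z_i}=\frac{\gamma_i(\hat x_i-w_i)}{\hat s_iz_i}.$$

**Step 3: one inequality from each layer.** By (8) and the choice of $k$,
$$\hat x^\top A\hat x\ge\sum_i\delta_i\hat x_i^2/\hat s_i-C\theta n.$$
The certificate gives $A\preceq(1-1/\Gamma)\operatorname{diag}(\delta_i/z_i)$. Since $\delta$ is proportional to $\gamma$,
$$\sum_ih_i\hat x_i^2+\frac1{K\Gamma}\sum_i\hat x_i^2\le C\theta n.\tag{10}$$

For the other layer, put $h_i'=h_i+\theta\gamma_i/\hat s_i$. We claim that $\sum_ih_i'w_i^2\ge0$ on each connected component of the competitor's layer. By (9), $\hat y$ is either positive or identically zero there.

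In the first case, let $r_i=\hat y_i/\bar y_i\in(0,1]$. Equations (2) and (9) give
$$h_i'=\frac{\sigma_i(1-r_i)+\sum_jb_{ij}\bar y_j(r_j-r_i)}{\bar y_ir_i}.$$
The function $\chi(r)=(1-r)^2/r$ decreases on $(0,1]$. By symmetry of $B$,
$$\sum_ih_i'w_i^2\ge\frac12\sum_{i,j}b_{ij}\bar y_i\bar y_j(r_j-r_i)\big(\chi(r_i)-\chi(r_j)\big)\ge0.$$

In the second case, $\sigma=0$ on the component, and $B\preceq D':=\operatorname{diag}((1+\theta)\gamma_i/\hat s_i)$ there. Otherwise a small multiple of the Perron vector of $D'^{-1}B$ would be a positive subsolution of (9), contradicting maximality. Thus $\sum_ih_i'w_i^2=\bar y^\top(D'-B)\bar y\ge0$.

The claim gives $\sum_ih_iw_i^2\ge-C\theta n$. Subtract this from (10), and use
$$h_i(\hat x_i^2-w_i^2)=\frac{\gamma_i(\hat x_i-w_i)^2(\hat x_i+w_i)}{\hat s_iz_i}\ge\frac{|\hat x_i-w_i|^3}K.$$
Both $\sum_i|\hat x_i-w_i|^3$ and $\sum_i\hat x_i^3$ are then at most $C\theta n$. Hence $\sum_iw_i^3\le C\theta n$. ∎

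**Theorem 2 (Extinction Above the Threshold).** Assume (A1)–(A3) and fix $\epsilon>0$. There are constants $c,C,\kappa>0$ and an allocation of cost at most $\mathfrak C^\star+\epsilon n$ with the following properties.

(i) If $\eta\log n\le c$, then $\mathbb P(\tau>C\log n)\le1/n$ from every state in $\Omega_\kappa$.

(ii) If the instance is matched, then (i) holds with $\kappa=K$.

(iii) If the instance is matched, $\sigma_i\ge1/K$ on $V^B$, and $\eta\le c$, then from every initial state
$$\mathbb E|X(t)|\le Ce^{-ct}|X(0)|\qquad\text{for all } t\ge0.$$

*Proof.* Part (i) follows from Lemma 4, Lemma 2 and Theorem 1(i).

For a matched instance, apply Lemma 5 to the allocation of Lemma 4. The set $H=\{i:\bar y_i-\hat y_i>\rho_0\}$ has at most $C\theta n/\rho_0^3$ nodes. Trim it to level $1/(2K^2\Gamma)$. This preserves the certificate, and costs at most $\epsilon n/2$ if $\theta$ is a small enough constant.

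After time $t_\theta$, inequality (6) holds off $H$ because $y\ge\hat y$. It holds on $H$ because $(Av)_i\le1/(2K)$ there. So $x$ decays exponentially, and the allocation settles on $\Omega_K$ by Lemma 1. Theorem 1(i) gives (ii). Under the hypotheses of (iii), $\Omega_K$ is the whole state space, and Theorem 1(ii) applies. ∎

**Problem 3 (Insufficient Budget).** Decide whether an allocation costing noticeably less than $\mathfrak C^\star$ can give fast extinction.

Instability alone would not settle this, since an unstable mode may be confined to a few nodes. A shortfall of order $n$ forces growth on a macroscopic part of the network.

**Lemma 6 (Macroscopic Growth).** Fix $\epsilon>0$ and $R\ge1$. There is a constant $T$ such that every allocation of cost at most $\mathfrak C^\star-\epsilon n$ satisfies
$$\mathbf 1^\top e^{TJ}\mathbf 1>Rn,\qquad J:=Z^{1/2}AZ^{1/2}-\operatorname{diag}(\delta).$$

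*Proof.* Suppose the inequality fails. For a small constant $\mu>0$, put
$$\psi=e^{(T/2)(J-\mu I)}\mathbf 1,\qquad u=\int_0^{T/2}e^{t(J-\mu I)}\mathbf 1\,dt>0.$$
Since $J$ is symmetric, $H=\{i:\psi_i>1\}$ has at most $\|\psi\|_2^2\le Re^{-\mu T}n$ nodes. Also $(J-\mu I)u=\psi-\mathbf 1$ is nonpositive off $H$. So the principal submatrix of $J$ off $H$ is $\preceq\mu I$.

Trim $H$ to level $\mu/K$. The edges meeting $H$ then form a matrix of norm at most $\mu$, so the new $J$ is $\preceq2\mu I$. Scaling $A$ by $1-3K\mu$ replaces $J$ by $(1-3K\mu)J-3K\mu\operatorname{diag}(\delta)\prec0$. The result is feasible in (3), and costs at most
$$(1-3K\mu)^{-K}\big(\mathfrak C^\star-\epsilon n+K(K/\mu)^KRe^{-\mu T}n\big).$$
This is below $\mathfrak C^\star$ if we take $\mu$ small and then $T$ large, a contradiction. ∎

**Theorem 3 (Survival Below the Threshold).** Assume (A1)–(A3) and fix $\epsilon,\pi>0$. There is a constant $c>0$ such that the following holds when $\eta\le c$. Let the nodes start independently, each in $I^{\mathcal A}$ with probability at least $\pi$. Under every allocation of cost at most $\mathfrak C^\star-\epsilon n$,
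$$\mathbb P(\tau\le e^{c/\eta})\le e^{-c/\eta},\qquad \mathbb E|X(t)|\ge cn\quad\text{for all } t\le e^{c/\eta}.$$

*Proof.* **Step 1: a symmetric growth matrix.** Choose a constant $\rho\in(0,1)$ such that $((1-\rho)A,\delta)$ costs at most $\mathfrak C^\star-\epsilon n/2$. Let $J$ be the matrix of Lemma 6 for this scaled allocation.

Put $\rho'=\rho/(9K^2)$, so that $z-3\rho'\ge(1-\rho)z$. By Lemma 1(a), $y\le\bar y+\rho'$ after a constant time $t_0$. Let $\nu=\min(\rho',e^{-Kt_0})$, and take $T$ from Lemma 6 with $R=2+20K/\nu$.

The matrix $G=e^{TA}-I$ has entries at most $C\eta$ and row sums at most $e^{KT}$. Since $e^{TJ}\le e^{TA}$, the diagonal entries of $e^{TJ}$ are at most $2$ for small $\eta$. Let $M$ be $\frac\nu{2K}e^{TJ}$ with its diagonal set to zero. Then
$$M=M^\top,\qquad0\le M\le G,\qquad\mathbf 1^\top M\mathbf 1\ge10n.\tag{11}$$

**Step 2: one time block.** Start from any state, with infection vector $X$. Put $\omega=(GX-\mathbf 1)_+$ and
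$$p(t)=\nu\,e^{t((1-\rho)ZA-\operatorname{diag}(\delta))}X=\nu Z^{1/2}e^{tJ}Z^{-1/2}X.$$
Then $p(0)\le x(t_0)$, and $p(T)\ge MX$ by (4). Also $p(t)\le\rho'(\mathbf 1+GX)\le2\rho'+\omega$ for $t\le T$.

Let $\Delta(t)=(p(t)-x(t_0+t))_+$. Wherever $x_i\le p_i$, we have $s_i\ge(1-\rho)z_i-\omega_i$. Hence $\dot\Delta\le A\Delta+K\omega$, which gives
$$x_i(t_0+T)\ge F_i(X):=(MX)_i-KT(e^{TA}\omega)_i.$$
Each $F_i$ is diffuse. By Lemma 3(b),
$$\mathbb P\big(X_i(t_0+T)=1\big)\ge F_i(X)-C\sqrt\eta.\tag{12}$$

**Step 3: a thinned process.** Put $\theta=\min(\pi,e^{-KT})$. We run the chain in blocks of length $t_0+T$, and heal some $\mathcal A$-infected nodes between blocks. By monotonicity this only reduces $X$. Write $X^k$ for the infection vector after the $k$th thinning.

Let $U_0$ be the set of all nodes, and thin the initial state independently so that $\mathbb EX^0_i=\theta$. Given the state at the start of block $k$, let $\pi_i$ be the probability that $i$ is in $I^{\mathcal A}$ at its end. Set
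$$U_{k+1}=\{i\in U_k:\pi_i\ge\theta\}.$$
At the end of the block, keep each $\mathcal A$-infected $i\in U_{k+1}$ independently with probability $\theta/\pi_i$, and heal the other $\mathcal A$-infected nodes.

Condition on the history up to the start of block $k-1$, or on nothing if $k=0$. Then $U_k$ is determined, and $\mathbb EX^k=\theta\mathbf 1_{U_k}$. Diffuse functions of $X^k$ have variance at most $C\eta$ and tails at most $4e^{-cr^2/\eta}$ for $r\le1$. To see this, apply Lemma 3(a) with the thinning coins fixed, and then Proposition 1(b) to the coins. For $k=0$, Proposition 1(b) alone suffices.

Since $\mathbb E(GX^k)_j\le1$, we get $\mathbb E\omega_j\le C\sqrt\eta$. Therefore
$$\mathbb EF_i(X^k)\ge\theta d_i^k-C\sqrt\eta,\qquad d_i^k:=\sum_{j\in U_k}M_{ij}.$$
By (12), a node of $U_k$ with $d_i^k\ge2$ is removed at this step with probability at most $4e^{-c_1/\eta}$, for a constant $c_1>0$. Call such a removal *unlucky*.

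**Step 4: removals cannot cascade.** We adapt the classical peeling argument for finding a subgraph of large minimum degree. Let $E_k=\sum_{i,j\in U_k}M_{ij}$. By symmetry, $E_k-E_{k+1}$ is at most twice the sum of $d_i^k$ over the removed nodes. An unlucky removal thus costs at most $2e^{KT}$, and any other costs at most $4$. Each node is removed at most once. If $N_k$ counts the unlucky removals before step $k$, then (11) gives
$$E_k\ge6n-2e^{KT}N_k,\qquad\mathbb EN_k\le4kne^{-c_1/\eta}.$$
For $k\le e^{c_1/(2\eta)}$, Markov's inequality gives $E_k\ge n$, and hence $|U_k|\ge e^{-KT}n$, except with probability $Ce^{-c_1/(2\eta)}$.

A nonempty $U_k$ requires $X^{k-1}\ne0$, which proves the survival bound. Also $\mathbb E|X^k|=\theta\,\mathbb E|U_k|\ge cn$. An infected node stays infected throughout a block with probability at least $e^{-K(t_0+T)}$, so the expectation bound extends to intermediate times. ∎

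**Remark 1 (Sharpness).** Theorems 2 and 3 apply to the same initial law. Put each node in $I^{\mathcal A}$ independently with probability $\min(\kappa/(2K),1/4)$, and put the remaining nodes of $V^B$ in $I^{\mathcal B}$. This state lies in $\Omega_\kappa$ except with probability $Cne^{-c/\eta}$. If $\eta\log n\to0$, a budget change of $2\epsilon n$ therefore moves the best attainable extinction time from superpolynomial to logarithmic. •

**Remark 2 (Designing the Seeding).** Since $K$ is arbitrary, Theorem 2(iii) covers any fixed positive seeding rate. For matched instances, the rates $\sigma_i\in[2/K,K]$ can also be optimized. Indeed, $\bar y$ is the limit of the iteration $y_i\mapsto q_i/(\gamma_i+q_i)$, with $q=\sigma+By$, started at $\mathbf 1$. It is therefore concave in $\sigma$, and $\log z_i=\log\gamma_i-\log(\gamma_i+\bar q_i)$ is convex. The constraints $z_i(Av)_i<\delta_iv_i$ are thus jointly convex in $(\sigma,\log a,\log v)$. With posynomial edge costs and convex seeding costs, the joint threshold is the value of a convex program. •

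## V. Counterexamples and Discussion

Section V-A examines the condition $\eta\log n\le c$. Section V-B examines the restriction on healing rates for large outbreaks.

### A. Logarithmic Degree

At lower degrees, a rare region can lose the competitor and shelter $\mathcal A$. Similar rare-region effects are familiar for one process [20]. With two processes they can change the winner.

**Theorem 4 (Reversal).** There are matched instances with $n\to\infty$, connected layers, $\sigma=0$ and $\eta\log n$ bounded, which satisfy (A1)–(A3) with $K=65$ and have the following property. There is a random initial state, lying in $\Omega_\kappa$ for any fixed $\kappa>0$ and large $n$, such that under every allocation of cost at most $\mathfrak C^\star+n/50$:

(i) in the mean-field model, $x(t)\to0$ exponentially;

(ii) with probability tending to one, $\mathcal B$ dies out and $\tau\ge e^{cn}$.

*Proof.* Let $d\to\infty$, $m=1000d$ and $n=m\lceil e^{100m}\rceil$. Divide the nodes into districts of size $m$, and each district into cliques of size $d$. All healing rates are $1$. Set $\bar a_{ij}=8/m$ within districts and $8/n$ otherwise. Set $b_{ij}=64/(d-1)$ within cliques and $n^{-4}$ otherwise. The costs are $f_e(a)=\bar a_e^2/a$ and $g_i=0$.

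Start one uniformly chosen node of each district in $I^{\mathcal A}$, and all others in $I^{\mathcal B}$. Then $\bar AX(0)\le16/m$. Since $z\le1/64$ and $\bar A\mathbf 1\le16$, every allocation has the certificate $v=\mathbf 1$. The proof of Lemma 2 gives (i), and $\mathfrak C^\star$ is the cost of $\bar A$.

Call an edge *weakened* if $a_e<\bar a_e/2$, which adds at least $\bar a_e$ to the cost. Call a node *sound* if it has at most $m/10$ weakened edges within its district and at most $n/10$ in total. The weakened edges at an unsound node add at least $0.8$ to the cost, so at most $n/20$ nodes are unsound. At least half the districts are therefore *good*, meaning that they have at least $0.9m$ sound nodes.

Consider a region free of $\mathcal B$ that is either a good district, with $N=m$, or the whole network, with $N=n$. The number $k$ of its infected sound nodes decreases at rate $k$. While $k\le N/5$, it increases at rate at least $k(N/2)(4/N)=2k$, so $2^{-k}$ is a supermartingale in this range. The count thus exceeds $N/5$ before reaching zero with probability at least $1-2^{-k}$. Afterwards, each excursion below $N/5$ reaches $N/10$ with probability at most $2^{1-N/10}$. So the count falls to $N/10$ within time $t$ with probability at most
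$$2Nt\,2^{-N/10}.\tag{13}$$

Let $t_*=e^{66d}$. With probability tending to one, no $\mathcal B$-clock between different cliques rings before $t_*$, so we may delete those clocks. In any unit interval, with probability at least $e^{-65d}$, a clique has no $\mathcal B$-contact and all its $\mathcal B$-healing clocks ring. Since $\log n=O(d)$, the competitor is extinct by $t_*$ with probability tending to one.

For a lower bound on $X$ up to $t_*$, also delete the $\mathcal A$-clocks between districts. The districts are then independent. In a good district, with probability at least $e^{-67m}$, the initial case is sound and survives until time $1$ while $\mathcal B$ disappears. Since $mt_*2^{-m/10}\to0$, (13) shows that the district then has an infected sound node at $t_*$ with probability at least $1/4$.

There are at least $e^{100m}/2$ good districts, so the number of infected sound nodes at $t_*$ tends to infinity in probability. The two estimates above, with $N=n$, now give (ii). ∎

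### B. Designable Healing Rates

Outside the matched class, (1) can be bistable [7], [8]. We use this to encode vertex cover.

**Theorem 5 (Hardness for Large Outbreaks).** There are constants $K,\epsilon_0,c,C>0$ for which the following holds. Consider instances satisfying (A1) and (A2), with symmetric layers, fixed spreading rates, $\sigma=0$ and $\eta\le Cn^{-1/2}$. On specified nodes, $\delta_i\in[1,3]$ may be chosen at cost $\delta_i-1$. Given a budget $\mathfrak C$, it is NP-hard to distinguish between these cases:

(i) some allocation of cost at most $\mathfrak C$ has $\mathbb P(\tau>C\log n)\le1/n$ from every state in $\Omega_K$;

(ii) every allocation of cost at most $\mathfrak C+\epsilon_0n$ has $\mathbb P(\tau\le e^{c\sqrt n})\le1/n$ from some state in $\Omega_K$.

This is so even when the Hurwitz condition in (3) holds at zero cost.

*Proof.* By [21], there is a rational $\zeta\in(0,1/4)$ for which the following is NP-hard. Given $k\le N$ and a graph with $N$ vertices and maximum degree three, decide whether its minimum vertex cover has size at most $k$ or more than $k+4\zeta N$. We may assume that $N$ is large.

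For each vertex $\alpha$, create groups $P_\alpha$ and $Q_\alpha$ of $N$ nodes each, so $n=2N^2$. A *link of strength* $r$ joins all pairs from two groups at rate $r/N$, or all pairs within one group at rate $r/(N-1)$. Let $L$ be an integer that is large in terms of $\zeta$, and put $K=L^6$.

* For $\mathcal A$, link $P_\alpha$ to itself with strength $2$, and to $Q_\beta$ with strength $L^{-2}$ for each neighbor $\beta$ of $\alpha$. The healing rate is designable on the $P$-groups and is $L^{-3}$ on the $Q$-groups.
* For $\mathcal B$, link $Q_\alpha$ to itself with strength $2$, and to $P_\alpha$ with strength $L^{-2}$. The healing rate is $1$ on the $Q$-groups and $L^{-3}$ on the $P$-groups.

Then $\bar y\ge1/2$ on $Q$, $z\le2/L$ on $P$, and (A2) holds. Let $v=1$ on $P$ and $v=4L$ on $Q$. We have
$$(Av)_i\le2+12/L\ \text{ on }P,\qquad(Av)_i\le\tfrac34\delta_iv_i\ \text{ on }Q.\tag{14}$$
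So $v$ is a certificate, with $\Gamma=4L$, even at zero cost. Put $\mathfrak C=(1+\zeta)kN$ and $\epsilon_0=\zeta/2$.

A single node under constant pressures $(a,b)$ has stationary law
$$(x,s,y)\ \propto\ (a/\delta,\ 1,\ b/\gamma).\tag{15}$$
Raising $a$ or lowering $b$ moves its trajectory up in the compartment order.

**A small cover gives (i).** Set $\delta=2+\zeta$ on $P_\alpha$ for $\alpha$ in the cover, and $\delta=1$ on the other $P$-groups. From any state in $\Omega_K$, the following bounds hold in turn after constant times.

1. For $\alpha$ in the cover, $\lambda=\max_{P_\alpha}x_i$ obeys $\dot\lambda\le3L^{-2}-\zeta\lambda$. So $\lambda\le4/(\zeta L^2)$.
2. For $\alpha$ outside the cover, all neighbors are in it. So $x_i\le13/(\zeta L)\le1/10$ on $Q_\alpha$.
3. For such $\alpha$, $\lambda=\min_{Q_\alpha}y_i$ obeys $\dot\lambda\ge\lambda(0.8-2\lambda)$. So $\lambda\ge1/3$, by Lemma 1(b).
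4. On that $P_\alpha$, the $\mathcal A$-pressure is at most $3$ and the $\mathcal B$-pressure is at least $L^{-2}/3$. So $1-y_i\le13/L$, by (15).

With (14), these bounds give (6) at every node. The allocation settles on $\Omega_K$, and Theorem 1 gives (i).

**No small cover gives (ii).** An allocation of cost at most $\mathfrak C+\epsilon_0n$ spends $(1-\zeta)N$ or more on at most $k+4\zeta N$ groups. So for some edge $\alpha\beta$, the average healing rate is below $2-\zeta$ on both $P_\alpha$ and $P_\beta$.

On $U=P_\alpha\cup P_\beta\cup Q_\alpha\cup Q_\beta$, define a comparison process of independent stationary nodes. Their prescribed pressures are $(\zeta/2,\,L^{-4})$ on $P$ and $(\zeta L^{-2}/4,\,L^{-2})$ on $Q$. By (15), $y_i\le1/L$ on $P$, and $L^{-3}\le y_i\le4/(\zeta L^3)$ on $Q$. By Jensen's inequality, the average of $x_i$ on each $P$-group is at least
$$\frac{\zeta/2}{(2-\zeta)(1+1/L)+\zeta/2}\ge\frac{\zeta/2}{2-\zeta/4}.$$

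Now compute the pressures that the comparison state generates through the actual links. For large $L$ and $N$, their means exceed the prescribed $\mathcal A$-pressures and fall below the prescribed $\mathcal B$-pressures, with constant margins. By Proposition 1(b), these inequalities all hold at any given time except with probability $CNe^{-cN}$. The comparison process is stationary and jumps at total rate at most $CN$. So they hold throughout $[0,e^{c'N}]$ except with probability $e^{-c'N}$, for a constant $c'>0$.

Start the true chain in the comparison state on $U$ and in $I^{\mathcal B}$ elsewhere. No $\mathcal B$-edge enters $U$. While the inequalities hold, we can therefore couple the true chain to stay above the comparison process on $U$, and $\mathcal A$ survives. The initial $\mathcal B$-pressures have mean at least $L^{-5}$, so the initial state is in $\Omega_K$ except with exponentially small probability. Averaging over it gives (ii). ∎

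## VI. Summary and Future Work

Under (A1)–(A3), with weak contacts and an undirected layer for the unwanted process, the program of [1] gives the price of fast extinction in the exact chain up to $\epsilon n$. Without seeding, this guarantee needs an initially present competitor and an effective degree of order $\log n$, and that order is necessary in general. For matched instances, large outbreaks cost essentially no more than small ones, and seeding removes the dependence of the degree on $n$. With designable healing rates, the price for large outbreaks is NP-hard to approximate.

The constants in our proofs are far too conservative for numerical use, and we have not determined the width of the threshold window. Asymmetric rates for $\mathcal A$ are not covered, since Lemmas 4 and 6 and the peeling argument rely on symmetry. We have also left open how to minimize prevalence below the threshold. Finally, the competitor's layer in Theorem 4 is nearly disconnected, and it would be useful to know whether expansion of that layer can replace seeding at constant degree.

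## Appendix

*Proof of Lemma 3.* Let $\mathsf P_t$ be the transition semigroup.

(a) Run two copies of the chain with the same clocks, from states that differ only at node $k$. A disagreement can reach a new node only through a contact clock from a node that already disagrees. The probability of disagreement at $j$ at time $t$ is thus at most $(e^{t(A+B)})_{jk}$, and
$$\partial_k\mathsf P_t\varphi\le\sum_j(e^{t(A+B)})_{jk}\,\partial_j\varphi.$$
This matrix has row and column sums at most $e^{2KT}$, so $\mathsf P_t\varphi$ is diffuse.

The martingale $u\mapsto\mathsf P_{t-u}\varphi(\xi_u)$ runs from $\mathbb E\varphi(\xi_t)$ to $\varphi(\xi_t)$, with jumps at most $C\eta$. Each node changes at rate at most $3K$, so its predictable quadratic variation is at most
$$3K\int_0^t\sum_k(\partial_k\mathsf P_{t-u}\varphi)^2\,du\le C\eta.$$
This bounds the variance, and Proposition 1(a) gives the tail bound.

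(b) By (a), the covariance of $S_i$ with either pressure is at most $C\sqrt\eta$ in absolute value. So $(\mathbb EX,\mathbb EY)$ solves (1) up to an error of $C\sqrt\eta$ in each coordinate. The vector field is $C$-Lipschitz in the maximum norm, and Gronwall's inequality applies.

(c) For $0\le u\le t$, define functions of the state by
$$\psi_k=\sum_j(e^{(t-u)A})_{jk}\,\mathsf P_{t-u}\varphi_j.$$
They are nonnegative and diffuse, and they satisfy $(\frac{\partial}{\partial u}+\mathcal L)\psi_k=-\sum_ia_{ik}\psi_i$.

The indicator $X_k$ increases at rate at most $(AX)_k$, and such a jump changes $\psi_k$ by at most $C\eta$. Dropping the negative contribution of decreases in $X_k$ gives
$$\mathcal L(X_k\psi_k)\le X_k\mathcal L\psi_k+(AX)_k(\psi_k+C\eta).$$
When we sum over $k$, the two terms $\psi^\top AX$ cancel. This leaves
$$\Big(\frac\partial{\partial u}+\mathcal L\Big)\sum_kX_k\psi_k\le C\eta|X|.$$
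At $u=t$ we have $\psi_k=\varphi_k$. At $u=0$ we have $\psi_k(\xi_0)\le e^{KT}\max_j\mathbb E\varphi_j(\xi_t)$. Dynkin's formula and the bound $\mathbb E|X(u)|\le e^{Ku}|X(0)|$ complete the proof. ∎
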